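# The Sample Cost of Avoiding Grid Search in Auxiliary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary tasks can compensate for a small dataset if they are weighted correctly. A grid search over the weights of $K$ tasks takes time exponential in $K$, so methods such as AuxiNash learn the weights from gradients. We determine how much data this shortcut must cost. The main task is linear regression in dimension $d$, with $N$ inputs of which $n$ are labeled. The auxiliary losses are smooth and strongly convex, and some weighting of them recovers the target. With $e^{O(K)}\log n$ queries to these losses, the minimax risk has order $\min\{1,K/n\}$. For every budget between $C\log n$ and $e^{cK}$ queries, it has order

$$\min\Big\{1,\ \frac Kn\Big(1+\frac dN\Big)^{k-1}\Big\}.$$

The integer $k$ is an explicit function of the main and auxiliary condition numbers, and the result holds except on the curves where $k$ jumps. Without unlabeled data, the sample complexity of efficient auxiliary learning therefore passes through infinitely many phases: $K,\ \sqrt{Kd},\ K^{1/3}d^{2/3},\dots$. A polynomial-time reweighting method attains the rate. The lower bound is unconditional and allows derivatives of all orders and exact training runs.

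## 1. Introduction

When labels for a task are scarce, a model can be trained with the help of related auxiliary losses. The few available labels then have a smaller job. They need only identify $K$ task weights, instead of $d$ model parameters.

Finding these weights raises two difficulties. (1) The weights must be selected from little data. (2) They must be selected without trying exponentially many candidates. Grid search addresses the first difficulty (Mansour et al., 2021). Shamsian et al. (2023) address the second with AuxiNash, which gives each task a bargaining power and learns these powers by implicit differentiation. Their guarantee is convergence to a Pareto stationary point. It does not say whether that point is good for the main task.

Here we ask whether any method can overcome both difficulties, and what the exact price is when none can. Let $\kappa$ and $\lambda$ be the condition numbers of the auxiliary losses and of the main risk. The answer is governed by

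$$\nu=\frac{\log\sqrt\kappa}{\log\frac{\sqrt\lambda+1}{\sqrt\lambda-1}},\qquad k=\lfloor\nu\rfloor+1. \tag{1}$$

To reach a small constant error without unlabeled data, exhaustive search needs $\Theta(K)$ examples. For non-integer $\nu$, the best method with subexponentially many queries needs $\Theta(K^{1/k}d^{1-1/k})$.

The mechanism is as follows. The correct mixture of auxiliary gradients points toward the target only up to an angle determined by $\kappa$. To recognize a useful mixture, the learner must partly undo the unknown curvature of the main task. This takes a polynomial of degree $k$ in the input covariance, and each additional degree multiplies the variance by $1+d/N$. The main work is to show that no other use of the data does better.

**Contributions:** (1) We determine the minimax rate of auxiliary learning under subexponential query budgets, up to constants depending only on $\kappa$ and $\lambda$. (2) We give a method that attains it with $O(\log n)$ gradient queries, and that competes with the best weighting even when no weighting is perfect. (3) We prove the matching lower bound by hiding the right weights behind a chain of random rotations. (4) We show that for polylogarithmic $\lambda$ the gap is exponential: $\operatorname{polylog}(d)$ examples with exhaustive search, against $d/\operatorname{polylog}(d)$ without it.

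## 2. Related Work

**Auxiliary Learning.** Many methods weight tasks by the agreement of their gradients with the main gradient (Du et al., 2018; Lin et al., 2019; Li et al., 2020; Fan et al., 2024). For $k=1$ our method belongs to this family. Others differentiate through training (Navon et al., 2021). AuxiNash combines this approach with the bargaining update of Navon et al. (2022). Das et al. (2026) study the convergence of bi-level data mixing and show that greedy weight updates can fail.

**Multi-source Adaptation.** The closest statistical result is due to Mansour et al. (2021). They obtain a selection error of $\tilde O(\sqrt{K/n})$ by searching an exponentially large grid, and offer a gradient-based min-max variant as a heuristic. Wegel et al. (2026) give bounds through covering numbers of the Pareto front. Deng and Kpotufe (2025) give an efficient method for one source. We know of no earlier result that determines the rate under a query budget.

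**Estimation with Few Samples.** Kong and Valiant (2018) estimate the noise level of a regression from $o(d)$ samples, using polynomial approximation and unbiased estimates of covariance moments. They also prove lower bounds for that problem. Our estimator adapts their idea.

Our lower bound uses the resisting oracles of Nemirovski and Yudin (1983) and the classical worst-case spectra for Krylov methods (Greenbaum, 1979). It composes information contractions (see Polyanskiy and Wu, 2017), which we derive from the spherical inequality of Carlen et al. (2004) and Barthe et al. (2006). Our exhaustive search follows the local-entropy approach of Birgé (1983).

## 3. Background

### 3.1 Main and Auxiliary Tasks

Let $\kappa,\lambda>1$. The main task is

$$x\sim\mathcal N(0,A),\qquad y=x^\top\theta^\star+\xi,\qquad I\preceq A\preceq\lambda I,\qquad\|\theta^\star\|\le1,$$

where $\xi\sim\mathcal N(0,1)$ is independent of $x\in\mathbb R^d$. Both $A$ and $\theta^\star$ are unknown. The data $\mathcal D$ consist of $N$ independent inputs and the labels of the first $n\le N$. The excess risk is $\mathcal E(\theta)=\|\theta-\theta^\star\|_A^2$, where $\|z\|_A^2=z^\top Az$.

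The auxiliary losses $\ell_1,\dots,\ell_K\in C^\infty(\mathbb R^d)$ satisfy $I\preceq\nabla^2\ell_i\preceq\kappa I$. For $w$ in the probability simplex $\Delta_K$, put

$$\ell_w=\sum_iw_i\ell_i,\qquad \theta_w=\arg\min\ell_w .$$

The points $\theta_w$ are exactly the Pareto stationary points of these losses. They therefore include every stationary point that bargaining among them can reach, under any schedule of preferences. An instance is *realizable* if $\theta^\star=\theta_w$ for some $w$.

### 3.2 Two Angles

Set $\gamma=2\sqrt\kappa/(\kappa+1)$. The Kantorovich inequality states that

$$\nabla\ell_w(\theta)^\top(\theta-\theta_w)\ge\gamma\,\|\nabla\ell_w(\theta)\|\,\|\theta-\theta_w\|. \tag{2}$$

To see this, write $z=\theta-\theta_w$ and $g=\nabla\ell_w(\theta)=Hz$, where $H$ is an averaged Hessian. Since $(H-I)(\kappa I-H)\succeq0$, we have $(1+\kappa)g^\top z\ge\|g\|^2+\kappa\|z\|^2\ge2\sqrt\kappa\|g\|\|z\|$.

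Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and let $q=(\sqrt\lambda-1)/(\sqrt\lambda+1)$. Define

$$\delta_j=\frac1{\mathsf T_j\big(\frac{\lambda+1}{\lambda-1}\big)}=\frac{2q^j}{1+q^{2j}},\qquad R_j(z)=\delta_j\,\mathsf T_j\Big(\frac{\lambda+1-2z}{\lambda-1}\Big).$$

Then $R_j(0)=1$ and $|R_j|\le\delta_j$ on $[1,\lambda]$. The map $t\mapsto2t/(1+t^2)$ increases on $[0,1]$ and sends $\kappa^{-1/2}$ to $\gamma$. Hence

$$\delta_j<\gamma\iff j>\nu,\qquad\quad \delta_j>\gamma\iff j<\nu. \tag{3}$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$ and $\lambda$, and $\asymp$ hides such constants. We write $\Pi_S$ for the projection onto $S$.

## 4. Task Weighting with a Polynomial Correction

We first identify a direction that the weighted auxiliary gradient should imitate. We then estimate that direction from few samples.

### 4.1 The Update Direction

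With $k$ from (1), write $1-R_k(z)=\sum_{j=1}^kc_jz^j$ and define

$$B=I-R_k(A),\qquad\Phi(\theta)=\tfrac12\|\theta-\theta^\star\|_B^2,\qquad a=(\gamma-\delta_k)^2/32 .$$

The eigenvalues of $B$ lie in $[1-\delta_k,1+\delta_k]$, so $\Phi\asymp\mathcal E$. Let $G$ be the matrix with columns $\nabla\ell_i(\theta)$, and let $S$ be its column space.

**Claim 4.1.** *Let $u=B(\theta-\theta^\star)$, let $\hat u\in\mathbb R^d$, and let $\alpha$ minimize $\|G\alpha-\hat u\|$ over $\alpha\ge0$. For every $w\in\Delta_K$,*

$$\Phi(\theta-\tfrac12G\alpha)\le(1-a)\Phi(\theta)+\tfrac14\|\theta_w-\theta^\star\|^2+\|\Pi_S(\hat u-u)\|^2 .$$

*Proof.* Put $e=\theta-\theta^\star$, $D=\|\theta_w-\theta^\star\|$ and $\zeta=\Pi_S(\hat u-u)$. Let $v$ and $\hat v=G\alpha$ be the projections of $u$ and $\hat u$ onto the cone generated by the gradients. This cone lies in $S$, so $\|v-\hat v\|\le\|\zeta\|$. Using $\hat u^\top\hat v=\|\hat v\|^2$ and $\|B\|\le2$,

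$$\Phi(\theta-\tfrac12\hat v)-\Phi(\theta)\le-\tfrac14\|\hat v\|^2+\tfrac12\|\zeta\|\|\hat v\|\le-\tfrac18\|\hat v\|^2+\tfrac12\|\zeta\|^2\le-\tfrac1{16}\|v\|^2+\|\zeta\|^2 .$$

Suppose $\nabla\ell_w(\theta)\ne0$, and let $g$ be the unit vector in its direction. It lies in the cone, so (2) gives

$$\|v\|\ge u^\top g\ge e^\top g-\delta_k\|e\|\ge\gamma\|\theta-\theta_w\|-D-\delta_k\|e\|\ge(\gamma-\delta_k)\|e\|-2D .$$

If $\nabla\ell_w(\theta)=0$, then $\|e\|=D$ and the resulting bound holds trivially. In both cases $\|v\|^2/16\ge a\|e\|^2-D^2/4$. Finally, $\|e\|^2\ge\Phi(\theta)$. ∎

### 4.2 Estimating the Direction

Only the part of the estimation error in $S$ matters, and $\dim S\le K$. Take one batch of $n'$ labeled examples and $k-1$ further independent batches of $N'$ inputs each. Let $\hat A_j$ be the average of $xx^\top$ over the $j$-th input batch. Define

$$h_1=\frac1{n'}\sum x\,(x^\top\theta-y),\qquad h_{j+1}=\hat A_jh_j,\qquad\hat u=\sum_{j=1}^kc_jh_j . \tag{4}$$

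**Proposition 4.2.** *Fix $\theta$ and suppose $N'\ge n'/(2k)$. Then $\mathbb E\hat u=u$ and*

$$\mathbb E\|\Pi_S(\hat u-u)\|^2\le C\,\frac K{n'}\Big(1+\frac d{N'}\Big)^{k-1}\big(1+\Phi(\theta)\big).$$

The proof is in Appendix A. The full method uses geometrically growing batches. Put

$$\varepsilon=\frac Kn\Big(1+\frac dN\Big)^{k-1},\qquad\beta=(1-a/4)^{1/k}.$$

For a sufficiently large constant $C_0$, let $T$ be the largest positive integer with $C_0\varepsilon\beta^{-k(T-1)}\le a/2$. Set $T=0$ if there is none.

> **Algorithm 1.** Initialize $\theta=0$. For $t=1,\dots,T$:
> 1. Set $f_t=(1-\beta)\beta^{T-t}$, $n'=\lfloor f_tn/2\rfloor$ and $N'=\lfloor f_tN/(2k)\rfloor$.
> 2. Compute $\hat u$ by (4) from unused examples.
> 3. Compute the task gradients $G$, and minimize $\|G\alpha-\hat u\|$ over $\alpha\ge0$.
> 4. Update $\theta\leftarrow\theta-\frac12G\alpha$.
>
> Return $\hat\theta=\theta$ and $\hat w\in\arg\min_{w\in\Delta_K}\|\nabla\ell_w(\hat\theta)\|$.

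The method uses at most $n/2$ labeled examples and $N/2$ other inputs. Apart from gradient evaluations, it needs $O(Nd)$ arithmetic operations and $T+1$ convex quadratic programs in $K$ variables.

## 5. Analysis

We compare Algorithm 1 with all learners of the following kind.

**Assumption 5.1.** The learner knows $\kappa$ and $\lambda$, may be randomized, and may process $\mathcal D$ with unlimited computation. It accesses the auxiliary losses through at most $Q$ adaptive queries of two types:

- A *local query* at $\theta$ returns the values and all derivatives of all $K$ losses at $\theta$.
- A *training query* names $w\in\Delta_K$ and a convex $f:\mathbb R^d\to\mathbb R$, and returns the exact minimizer of $\ell_w+f$.

A bargaining step or an implicit hypergradient evaluation costs one local query. Training to convergence with fixed weights, with or without the main training loss, costs one training query. Define

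$$\mathfrak M_Q=\inf_{\text{learners}}\ \sup_{\text{realizable instances}}\mathbb E\,\mathcal E(\hat\theta).$$

**Theorem 5.2 (Main theorem).** *Fix $\kappa,\lambda>1$ such that $\nu$ is not an integer. There are $c,C>0$ such that, for all $C\le K\le d$ and $1\le n\le N$,*

$$\mathfrak M_Q\asymp\begin{cases}\min\Big\{1,\ \dfrac Kn\Big(1+\dfrac dN\Big)^{k-1}\Big\}&\text{if }\ C\log(2n)\le Q\le e^{cK},\\[3mm]\min\Big\{1,\ \dfrac Kn\Big\}&\text{if }\ Q\ge e^{CK}\log(2n).\end{cases}$$

The theorem follows from three results. The first does not require realizability.

**Theorem 5.3 (Upper bound).** *For all $\kappa,\lambda>1$, Algorithm 1 makes at most $C\log(2n)$ gradient queries, and on every instance*

$$\mathbb E\,\mathcal E(\hat\theta)+\mathbb E\,\mathcal E(\theta_{\hat w})\le C\min_{w\in\Delta_K}\mathcal E(\theta_w)+C\min\{1,\varepsilon\}.$$

In the second, $k$ is a free parameter and the dependence on $\lambda$ is explicit.

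**Theorem 5.4 (Lower bound).** *Let $\kappa>1$ and $\gamma<\gamma'<1$. There is $\tau\in(0,1]$, depending only on $\kappa$ and $\gamma'$, with the following property. Let $\lambda>1$ and $k\ge2$ satisfy $\delta_{k-1}\ge\gamma'$, and set $\rho=\tau^2/(600\lambda^2k^2)$. If $1/\rho\le K\le d$, $1\le n\le N\le\rho d$ and $Q\le e^{\rho K}$, then*

$$\mathfrak M_Q\ge\frac14\min\Big\{1,\ \rho\,\frac Kn\Big(\frac d{8kN}\Big)^{k-1}\Big\}.$$

**Proposition 5.5 (Exhaustive search).** *Let $\Lambda=2K\log(24\kappa\sqrt\lambda)$. There are absolute constants $c,C$ such that:*

1. *If $Q\ge2e^\Lambda\log(2n)$, then $\mathfrak M_Q\le C\lambda\min\{1,\lambda^2\Lambda/n\}$.*
2. *If $100\le K\le d$, then $\mathfrak M_Q\ge c\min\{1,K/n\}$ for every $Q$.*

*Proof of Theorem 5.2.* The second line is Proposition 5.5. The upper bound in the first line is Theorem 5.3. For the lower bound, suppose first that $k\ge2$. Then $\delta_{k-1}>\gamma$ by (3), so Theorem 5.4 with $\gamma'=\delta_{k-1}$ covers $N\le\rho d$. If $N>\rho d$ or $k=1$, then $\varepsilon\asymp K/n$, and part 2 of Proposition 5.5 applies. ∎

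The three results are proved in Appendices A, B and C.

## 6. Consequences

### 6.1 Infinitely Many Phases

Take $N=n$ and a sufficiently small constant target risk. For $\kappa=\lambda$, Theorem 5.2 gives the following sample complexities, with endpoints rounded.

| Condition number | $k$ | Subexponential queries | Exhaustive search |
|---|---|---|---|
| $1$ to $5.83$ | 1 | $K$ | $K$ |
| $5.83$ to $11.44$ | 2 | $K^{1/2}d^{1/2}$ | $K$ |
| $11.44$ to $17.94$ | 3 | $K^{1/3}d^{2/3}$ | $K$ |
| $17.94$ to $25.2$ | 4 | $K^{1/4}d^{3/4}$ | $K$ |

When $K\ll d$, auxiliary tasks help an efficient learner in every phase. Beyond the first phase, no efficient rule for learning preferences recovers their full benefit.

### 6.2 Unlabeled Data Replace Search

The rate of exhaustive search does not depend on $N$, while the efficient rate does. For $k\ge2$ and $n\gg K$, the two agree exactly when $N$ is at least of order $d$. Unlabeled inputs leave the best possible rate unchanged, but reduce the number of queries needed to attain it from exponential to logarithmic.

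### 6.3 An Exponential Gap

**Corollary 6.1.** *Fix any $\kappa>1$. There are $c,C>0$ depending only on $\kappa$ such that the following holds for large $d$, with $\lambda=C\log^2d$ and $K=\lceil\log^8d\rceil$. Exhaustive search attains risk $0.01$ from $\operatorname{polylog}(d)$ examples. However, $\mathfrak M_Q\ge1/4$ whenever $Q\le d^{\,c\log d}$ and $N\le cd/\log^6d$.*

*Proof.* The first statement follows from Proposition 5.5. For the second, take $\gamma'=(1+\gamma)/2$ and $k=\lceil\log d\rceil+1$. If $C$ is large, then

$$\delta_{k-1}\ge q^{k-1}\ge1-2(k-1)/\sqrt\lambda\ge\gamma'.$$

Theorem 5.4 applies with $\rho$ of order $\log^{-6}d$. We have $\rho K\ge1$ and $(d/(8kN))^{k-1}\ge e^{k-1}\ge n$, so its bound equals $1/4$. ∎

## 7. Limitations

The results concern linear regression with strongly convex auxiliary losses, and give no guarantee for deep networks. The lower bound is a worst-case bound on queries. Its hard losses are not quadratic, and it does not cover a learner that inspects their formulas. The constants deteriorate as $\nu$ approaches an integer. At integer $\nu$, our bounds differ by one factor of $1+d/N$, and we leave that case open.

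## 8. Conclusion and Future Work

We determined the sample cost of learning task weights without exponential search. It is set by one integer, the degree of the polynomial needed to correct the main task's curvature to within the tolerance of the auxiliary gradients. Two natural next questions are the rate on the critical curves, and whether correcting the validation gradient as in (4) improves task weighting in neural networks.

## A. Proofs of the Upper Bound

*Proof of Proposition 4.2.* Let $e=\theta-\theta^\star$. Independence of the batches gives $\mathbb Eh_j=A^je$, so $\mathbb E\hat u=u$.

Put $\Gamma_j=\|\operatorname{Cov}(h_j)\|$. Centered jointly Gaussian scalars satisfy $\mathbb E[X^2Y^2]\le3\,\mathbb EX^2\,\mathbb EY^2$. Hence $\Gamma_1\le3\lambda(1+\lambda\|e\|^2)/n'$. Also $\mathbb E\|h_j\|^2\le\lambda^{2j}\|e\|^2+d\,\Gamma_j$. Conditioning on $h_j$ and using the law of total variance,

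$$\Gamma_{j+1}\le\lambda^2\Gamma_j+\frac{3\lambda^2}{N'}\mathbb E\|h_j\|^2\le3\lambda^2\Big(1+\frac d{N'}\Big)\Gamma_j+\frac{3\lambda^{2j+2}\|e\|^2}{N'} .$$

Since $N'\ge n'/(2k)$, induction gives

$$\Gamma_j\le\frac C{n'}\Big(1+\frac d{N'}\Big)^{j-1}(1+\|e\|^2),\qquad j\le k.$$

The result follows from $\|\operatorname{Cov}(\hat u)\|\le k\sum_jc_j^2\Gamma_j$, $\dim S\le K$ and $\|e\|^2\le C\Phi(\theta)$. ∎

*Proof of Theorem 5.3.* Since $\varepsilon\ge1/n$, the definition of $T$ gives $T\le C\log(2n)$ and $f_tn\ge(1-\beta)C_0$. For large $C_0$, the batches of round $t$ therefore satisfy $n'\ge f_tn/4$ and $N'\ge f_tN/(4k)\ge n'/(2k)$.

Let $\Phi_t$ be the value of $\Phi$ after round $t$. Conditionally on the past, Proposition 4.2 bounds the noise term of Claim 4.1 by $C\varepsilon f_t^{-k}(1+\Phi_{t-1})$, with $C$ independent of $C_0$. For large $C_0$, this is at most $\sigma_t(1+\Phi_{t-1})$, where

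$$\sigma_t=C_0\varepsilon(1-a/4)^{-(T-t)}\le a/2 .$$

Fix $w$ and let $D=\|\theta_w-\theta^\star\|$. Claim 4.1 gives

$$\mathbb E\Phi_t\le(1-a/2)\,\mathbb E\Phi_{t-1}+D^2/4+\sigma_t .$$

Unrolling from $\Phi_0\le1$,

$$\mathbb E\Phi_T\le(1-a/2)^T+\frac{D^2}{2a}+C_0\varepsilon\sum_{j\ge0}\Big(\frac{1-a/2}{1-a/4}\Big)^j .$$

Maximality of $T$ gives $(1-a/4)^T<2C_0\varepsilon/a$. Thus $\mathbb E\Phi_T\le C(D^2+\varepsilon)$. If $\varepsilon>1$, then $T=0$ and $\Phi_T\le1$. Since $D^2\le\mathcal E(\theta_w)$, the bound for $\hat\theta$ follows. The bound for $\theta_{\hat w}$ follows from

$$\|\theta_{\hat w}-\hat\theta\|\le\|\nabla\ell_{\hat w}(\hat\theta)\|\le\|\nabla\ell_w(\hat\theta)\|\le\kappa\big(\|\hat\theta-\theta^\star\|+D\big). \qquad∎$$

## B. Proof of the Lower Bound

We construct a main task whose data say little about certain random directions. We then construct auxiliary losses that reveal nothing until a query correlates with one of those directions. Mutual information is denoted by $\mathsf I$.

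### B.1 The Main Task

**Lemma B.1.** *For $k\ge2$, there are a symmetric tridiagonal $J\in\mathbb R^{k\times k}$ and a unit vector $\omega$ such that $I\preceq J\preceq\lambda I$, $\omega_1=\delta_{k-1}$, and $J\omega$ is a multiple of the last coordinate vector $e_k$.*

*Proof.* Write $\delta=\delta_{k-1}$. By Chebyshev equioscillation, there are points $1=z_0<\dots<z_{k-1}=\lambda$ with $R_{k-1}(z_i)=(-1)^i\delta$. Let $\mathcal L_i$ be their Lagrange basis polynomials. The number $\mathcal L_i(0)=\prod_{j\ne i}z_j/(z_j-z_i)$ has sign $(-1)^i$. Interpolating $R_{k-1}$ at $0$ shows that the positive numbers $\pi_i=\delta|\mathcal L_i(0)|$ sum to one.

Let $H=\operatorname{diag}(z_i)$, $b=(\sqrt{\pi_i})_i$ and $b'=((-1)^i\sqrt{\pi_i})_i$. For $0\le j\le k-1$,

$$b^\top H^jb'=\delta\sum_i\mathcal L_i(0)z_i^j=\delta\cdot\mathbf 1\{j=0\}. \tag{5}$$

The vectors $b,Hb,\dots,H^{k-1}b$ are independent by the Vandermonde determinant. Orthonormalize them in this order, and let $J$ and $\omega$ represent $H$ and $b'$ in the resulting basis. The matrix $J$ is symmetric and maps $e_j$ into $\operatorname{span}(e_1,\dots,e_{j+1})$ for $j<k$, so it is tridiagonal. By (5), $\omega_1=\delta$ and $J\omega\perp e_1,\dots,e_{k-1}$. ∎

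Under the hypotheses of Theorem 5.4, set

$$M=\Big\lfloor\frac dk\Big\rfloor,\qquad m=\Big\lfloor\frac K{2k}\Big\rfloor,\qquad r^2=\min\Big\{1,\rho\frac Kn\Big(\frac d{8kN}\Big)^{k-1}\Big\}.$$

Then $M\ge d/(2k)$, $K/(4k)\le m\le M$ and $N<M$. Split $\mathbb R^d$ into $k$ blocks of size $M$. On any remaining coordinates, let $\theta^\star$ vanish and let the inputs be independent standard Gaussians. These coordinates carry no information, and we omit them from the notation.

Let $s\in\mathbb R^M$ be uniform on the unit sphere of the first $m$ coordinates. Independently, let $O_2,\dots,O_k$ be independent Haar orthogonal matrices. Put

$$U_1=I,\qquad U_j=O_jU_{j-1},\qquad v_j=U_js .$$

Define the main task block by block:

$$A_{ij}=J_{ij}U_iU_j^\top,\qquad\theta^\star=r(\omega_1v_1,\dots,\omega_kv_k).$$

The matrix $A$ is orthogonally similar to $J\otimes I_M$, so $I\preceq A\preceq\lambda I$. Also $\|\theta^\star\|=r$. The space

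$$W=\{(t_1v_1,\dots,t_kv_k):t\in\mathbb R^k\}$$

is $A$-invariant, and contains $\theta^\star$ and $\bar s=(s,0,\dots,0)$. The cosine between these two vectors is $\delta_{k-1}$.

### B.2 What the Data Reveal

We use the spherical Brascamp–Lieb inequality (Barthe et al., 2006; restated in Barthe et al., 2011, Section 3.1). Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^M$, and let $E_1,\dots,E_b$ be mutually orthogonal subspaces. Then, for nonnegative measurable $f_i$,

$$\int\prod_if_i(\Pi_{E_i}v)^{1/2}\,d\sigma\le\prod_i\Big(\int f_i(\Pi_{E_i}v)\,d\sigma\Big)^{1/2}. \tag{6}$$

**Lemma B.2.** *Let $v\sim\sigma$, and let $Y$ be jointly distributed with $v$. The average of $\mathsf I(\Pi_Ev;Y)$ over uniformly random $N$-dimensional subspaces $E$ is at most $(4N/M)\,\mathsf I(v;Y)$.*

*Proof.* We may assume $\mathsf I(v;Y)<\infty$. Take $b=\lfloor M/N\rfloor\ge M/(2N)$ mutually orthogonal $N$-dimensional subspaces $E_i$. Let $\mu$ be the conditional law of $v$ given $Y$. Let $f_i$ be the density of the law of $\Pi_{E_i}v$ under $\mu$ with respect to its law under $\sigma$. The variational formula for relative entropy and (6) give

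$$\tfrac12\sum_i\mathbb E_\mu\log f_i(\Pi_{E_i}v)\le\mathrm{KL}(\mu\|\sigma)+\log\int\prod_if_i(\Pi_{E_i}v)^{1/2}d\sigma\le\mathrm{KL}(\mu\|\sigma).$$

Averaging over $Y$ yields $\sum_i\mathsf I(\Pi_{E_i}v;Y)\le2\,\mathsf I(v;Y)$. Now average over a common Haar rotation of the $E_i$. ∎

The next lemma produces the exponent $k-1$.

**Lemma B.3.** $\displaystyle\mathsf I(s;\mathcal D)\le\frac{\lambda nr^2}2\Big(\frac{4N}M\Big)^{k-1}.$

*Proof.* **Splitting the data.** Write $J=LL^\top$, where the Cholesky factor $L$ is lower bidiagonal. For independent standard Gaussian vectors $z_1,\dots,z_k\in\mathbb R^M$, the blocks

$$x_1=L_{11}z_1,\qquad x_j=L_{j,j-1}O_jz_{j-1}+L_{jj}z_j\quad(j\ge2)$$

have covariance $A$. Since $O_j^\top v_j=v_{j-1}$,

$$x^\top\theta^\star=r\sum_j(L^\top\omega)_j\,v_j^\top z_j .$$

As $L^{-1}$ is lower triangular, Lemma B.1 gives $L^\top\omega=L^{-1}J\omega=\eta e_k$ for a scalar $\eta$. Here $\eta^2=\omega^\top J\omega\le\lambda$. Thus

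$$y=r\eta\,v_k^\top z_k+\xi .$$

Collect the $N$ copies of $z_j$ in a matrix $\Xi_j\in\mathbb R^{M\times N}$. Then $\mathcal D$ is a function of $Z=(Z_1,\dots,Z_k)$, where

$$Z_j=(\Xi_j,\ O_{j+1}\Xi_j)\quad(j<k),\qquad Z_k=(\Xi_k,\ y_1,\dots,y_n).$$

It suffices to bound $\mathsf I(s;Z)$.

**Contracting along the chain.** For this step only, let $s$ be uniform on the whole sphere of $\mathbb R^M$. Then $v_k$ is uniform and independent of $(O_2,\dots,O_k)$. Put $\mathsf I_j=\mathsf I(v_j;Z_j,\dots,Z_k)$. Comparing the labels, given $\Xi_k$, with pure noise gives

$$\mathsf I_k\le nr^2\eta^2/2\le\lambda nr^2/2 .$$

Fix $j<k$, and write $O=O_{j+1}$, $v=v_{j+1}$ and $Y=(Z_{j+1},\dots,Z_k)$. The pair $(v,Y)$ is a function of $v_k$, $O_{j+2},\dots,O_k$, $\Xi_{j+1},\dots,\Xi_k$ and the label noise. It is therefore independent of $(O,\Xi_j)$. Since $v$ is uniform, $v_j=O^\top v$ is independent of $Z_j$. The chain rule gives $\mathsf I_j=\mathsf I(v_j;Y\mid Z_j)$.

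Let $E$ be the column space of $O\Xi_j$. It is a uniform $N$-dimensional subspace, independent of $(v,Y)$. Given $Z_j$, the map $O^\top$ is determined on $E$. On $E^\perp$ it is a uniform isometry onto the orthogonal complement of the columns of $\Xi_j$. Hence the conditional law of $v_j$ given $(Z_j,v,Y)$ depends only on $(Z_j,\Pi_Ev)$. Data processing and Lemma B.2 give

$$\mathsf I_j\le\mathsf I(\Pi_Ev;Y\mid Z_j)\le\frac{4N}M\,\mathsf I_{j+1}.$$

So $\mathsf I_1$ satisfies the claimed bound.

**Returning to the original prior.** Let $P_s$ be the law of $Z$ given $s$, and let $\bar P$ be its average over the whole sphere. For orthogonal $V$, consider the substitution

$$(s,O_2,\Xi_1)\mapsto(Vs,\ O_2V^\top,\ V\Xi_1).$$

It changes $Z$ only by rotating $\Xi_1$. This invertible transformation of $Z$ sends $P_s$ to $P_{Vs}$ and preserves $\bar P$. Therefore $\mathrm{KL}(P_s\|\bar P)$ does not depend on $s$, and so it equals $\mathsf I_1$. For any prior on $s$, we conclude that $\mathsf I(s;Z)\le\mathbb E\,\mathrm{KL}(P_s\|\bar P)=\mathsf I_1$. ∎

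**Lemma B.4.** *For $j\ge2$, the vector $v_j$ is uniform on the sphere of $\mathbb R^M$, and $\mathsf I(v_j;\mathcal D)\le16\lambda N$.*

*Proof.* The matrices $U_2,\dots,U_k$ are independent Haar matrices, independent of $s$. This gives uniformity.

Let $\Sigma$ be the covariance of $(x,y)$. The linear map $(x,\xi)\mapsto(x,y)$ and its inverse have norm at most $2$, so $\|\Sigma\|\|\Sigma^{-1}\|\le16\lambda$.

For distinct unit vectors $v,v'$, let $H$ be the hyperplane reflection exchanging them. Replacing $U_j$ by $HU_j$ couples the main tasks conditioned on $v_j=v$ and on $v_j=v'$. The new covariance $\Sigma'$ is a conjugate of $\Sigma$ by a hyperplane reflection. The two have equal determinants, and $\Sigma-\Sigma'$ has rank at most $2$ and norm at most $\|\Sigma\|$. Thus

$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big)=\tfrac12\operatorname{tr}\big(\Sigma'^{-1}(\Sigma-\Sigma')\big)\le16\lambda .$$

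By joint convexity, the two conditional laws of $N$ fully labeled examples have divergence at most $16\lambda N$. This holds for all $v,v'$, so it bounds the mutual information. ∎

**Lemma B.5 (Fano's inequality for lists).** *Let $v$ be uniform on the unit sphere of $\mathbb R^p$. Let $z_1,\dots,z_b\in\mathbb R^p$ be computed from $Y$ and independent randomness. If $0<t<1$ and $2b\le e^{pt^2/4}$, then*

$$\Pr\big(\exists i:\ |v^\top z_i|>t\|z_i\|\big)\le\frac{4\,(\mathsf I(v;Y)+\log2)}{pt^2}.$$

*Proof.* If $v$ and $Y$ were independent, the event would have probability $P_0\le2be^{-pt^2/2}\le e^{-pt^2/4}$, by the spherical cap bound (Ball, 1997, Lemma 2.2). By data processing for its indicator, its true probability $P$ satisfies $P\log(1/P_0)\le\mathsf I(v;Y)+\log2$. ∎

### B.3 The Auxiliary Tasks

Put $h=(1+\kappa)/2$ and $F_0(\theta)=\frac h2\|\theta\|^2$.

**Lemma B.6.** *There is $\tau=\tau(\kappa,\gamma')\in(0,1]$ such that, for every main task of Section B.1, some $F\in C^\infty(\mathbb R^d)$ satisfies:*

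1. *$I\preceq\nabla^2F\preceq\kappa I$;*
2. *$\nabla F(\theta^\star)=\mu\bar s$ with $0<\mu\le\kappa$;*
3. *$F=F_0$ on an open set containing $\{\theta:\|\Pi_W\theta\|\le\tau\|\theta\|\}$.*

*Proof.* Let $u=\theta^\star/r$ and $\delta=u^\top\bar s\in[\gamma',1)$. Let $\Pi$ project onto the plane spanned by $u$ and $\bar s$. The vector $\delta\bar s-u$ has norm

$$b=\sqrt{1-\delta^2}\le\sqrt{1-\gamma'^2}<\sqrt{1-\gamma^2}=\frac{\kappa-1}{\kappa+1}. \tag{7}$$

Taking $b$ times a suitable reflection of the plane gives a symmetric $H=\Pi H\Pi$ with $\|H\|=b$ and $Hu=\delta\bar s-u$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $0<\epsilon\le1$, define

$$\psi(\theta)=\log\frac{\|\Pi\theta\|^2}{\|\theta\|^2+r^2},\qquad\varphi=\chi(\epsilon\psi),\qquad F(\theta)=F_0(\theta)+\frac h2\varphi(\theta)\,\theta^\top H\theta ,$$

with $\varphi=0$ where $\Pi\theta=0$. Let $\tau=e^{-1/\epsilon}$. The function $\varphi$ vanishes on the open set $\{\|\Pi\theta\|^2<\tau^2(\|\theta\|^2+r^2)\}$, so $F$ is smooth. Since the plane lies in $W$, property 3 holds.

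We have $\psi(\theta^\star)=-\log2$, so $\varphi=1$ near $\theta^\star$. Hence $\nabla F(\theta^\star)=hr(u+Hu)=hr\delta\bar s$, which is property 2.

Where $\Pi\theta\ne0$, differentiation gives $\|\nabla\psi\|\le4/\|\Pi\theta\|$ and $\|\nabla^2\psi\|\le4/\|\Pi\theta\|^2$. Therefore $\|\nabla\varphi\|=O(\epsilon/\|\Pi\theta\|)$ and $\|\nabla^2\varphi\|=O(\epsilon/\|\Pi\theta\|^2)$, with absolute constants. Now

$$h^{-1}\nabla^2F=I+\varphi H+\nabla\varphi\,(H\theta)^\top+(H\theta)\nabla\varphi^\top+\tfrac12(\theta^\top H\theta)\nabla^2\varphi .$$

The last three terms are $O(\epsilon)$, because $\|H\theta\|\le\|\Pi\theta\|$ and $|\theta^\top H\theta|\le\|\Pi\theta\|^2$. By (7), we can choose $\epsilon$, depending only on $\kappa$ and $\gamma'$, so that $\|h^{-1}\nabla^2F-I\|\le(\kappa-1)/(\kappa+1)$. This is property 1. ∎

Let $b_1,\dots,b_K$ consist of the $2m$ vectors $\pm\kappa\sqrt m\,e_j$ for $j\le m$, padded with zeros. Define

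$$\ell_i(\theta)=F(\theta)-b_i^\top\theta,\qquad\ell_i^0(\theta)=F_0(\theta)-b_i^\top\theta .$$

Since $\|\mu\bar s\|_1\le\kappa\sqrt m$, some $w\in\Delta_K$ satisfies $\sum_iw_ib_i=\mu\bar s$. Then $\nabla\ell_w(\theta^\star)=0$, so the instance is realizable. The reference losses $\ell_i^0$ are deterministic.

### B.4 Proof of Theorem 5.4

Run the learner on the true data $\mathcal D$, but answer its queries using the reference losses. List the location of each local query, the answer to each training query, and the final output. These at most $Q+1$ points depend only on $\mathcal D$ and the learner's randomness.

Set $t^2=\tau^2/(2\lambda)$. Then

$$mt^2\ge\frac{\tau^2K}{8\lambda k},\qquad Mt^2\ge\frac{\tau^2d}{4\lambda k},\qquad2(Q+1)\le e^{3\rho K}\le e^{mt^2/4}\le e^{Mt^2/4}.$$

Lemma B.3 and the choice of $r$ give $\mathsf I(s;\mathcal D)+\log2\le2\lambda\rho K$. For $j\ge2$, Lemma B.4 gives $\mathsf I(v_j;\mathcal D)+\log2\le17\lambda\rho d$.

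Apply Lemma B.5 to $s$ and the first $m$ coordinates of the listed points. Apply it also to each $v_j$ with $j\ge2$ and the $j$-th blocks of the listed points. Each of these $k$ events has probability at most $272\lambda^2k\rho/\tau^2\le1/(2k)$. With probability at least $1/2$, none occurs. Summing over blocks, every listed point $z$ then satisfies

$$\|\Pi_Wz\|\le t\|z\|. \tag{8}$$

Assume (8). By Lemma B.6, the true and reference losses agree near every listed point. All local answers are therefore correct for the true losses. Each training answer is a local minimizer of the true strongly convex objective, so it is correct as well. By induction on the queries, the true run coincides with the reference run.

In particular, the true output $\hat\theta$ satisfies (8). Since $A\theta^\star\in W$,

$$\hat\theta^\top A\theta^\star\le\|\Pi_W\hat\theta\|_A\|\theta^\star\|_A\le\sqrt\lambda\,t\,\|\hat\theta\|\|\theta^\star\|_A\le\tfrac1{\sqrt2}\|\hat\theta\|_A\|\theta^\star\|_A .$$

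Expanding the square gives $\mathcal E(\hat\theta)\ge\frac12\|\theta^\star\|_A^2\ge r^2/2$. The expected risk under our distribution on realizable instances is thus at least $r^2/4$. ∎

## C. Proof of Proposition 5.5

**Part 1.** Start at $\theta=0$. Round $t=0,\dots,T-1$ uses the radius $r=2^{-t}$. Let $\eta=1/(8\sqrt\lambda)$, and query the gradients at the current point $\theta$. Choose two nets:

- an $\eta r$-net of the ball of radius $\kappa r$ in the span of these gradients;
- an $(\eta/\kappa)$-net of $\Delta_K$ in the $\ell_1$ norm.

Each can be taken of size at most $(3\kappa/\eta)^K$, so there are at most $e^\Lambda$ pairs $(g,w')$. For each pair, use a training query to minimize

$$\phi(z)=\ell_{w'}(z)+\big(g-\nabla\ell_{w'}(\theta)\big)^\top z .$$

Project the minimizers onto the ball of radius $r$ around $\theta$. Among these candidates, move to one with least squared error on $n_t$ fresh labeled examples.

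Suppose $\theta^\star=\theta_w$ lies in that ball. Then $\|\nabla\ell_w(\theta)\|\le\kappa r$. For the pair nearest to $(\nabla\ell_w(\theta),w)$,

$$\nabla\phi(\theta^\star)=g-\nabla\ell_w(\theta)+\sum_i(w_i'-w_i)\big(\nabla\ell_i(\theta^\star)-\nabla\ell_i(\theta)\big)$$

has norm at most $2\eta r$. By strong convexity, some candidate lies within $2\eta r$ of $\theta^\star$, and so has excess risk at most $r^2/16$.

For any candidate $z$, the variable

$$(x^\top z-y)^2-\xi^2=x^\top(z-\theta^\star)\,\big(x^\top(z-\theta^\star)-2\xi\big)$$

has mean $\mathcal E(z)$ and subexponential norm $O(\lambda r)$. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), its sample mean deviates by more than $r^2/16$ with probability at most $2\exp(-cn_tr^2/\lambda^2)$.

Take $n_t=\lceil C\lambda^24^t(\Lambda+T-t)\rceil$. By a union bound, except with probability $8^{t-T}$, the selected candidate has excess risk at most $3r^2/16$. It is then within $r/2$ of $\theta^\star$.

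If the first failure occurs in round $t$, the final distance to $\theta^\star$ is at most $3\cdot2^{-t}$, because each step is bounded by its radius. Hence

$$\mathbb E\|\hat\theta-\theta^\star\|^2\le4^{-T}+9\sum_{t<T}8^{t-T}4^{-t}\le10\cdot4^{-T}.$$

The rounds use at most $C'\lambda^2\Lambda4^T$ labels. Choose the largest $T\ge0$ for which this is at most $n$, or $T=0$ if there is none. The number of queries is at most $T(1+e^\Lambda)\le2e^\Lambda\log(2n)$. The risk bound follows from $\mathcal E(\hat\theta)\le\lambda\|\hat\theta-\theta^\star\|^2$.

**Part 2.** Let $m=\lfloor K/2\rfloor$ and $A=I$. Take $\ell_i(\theta)=\frac12\|\theta\|^2-b_i^\top\theta$, where the $b_i$ are the vectors $\pm\sqrt m\,e_j$ for $j\le m$, padded with zeros. Let $\theta^\star=rs$, where $s$ is uniform on the unit sphere of the first $m$ coordinates and $r^2=\min\{1,m/(32n)\}$.

These instances are realizable, and the losses do not depend on $s$. Moreover $\mathsf I(s;\mathcal D)\le nr^2/2$. Lemma B.5 with $b=1$ and $t=1/2$ shows that $|s^\top\hat\theta|\le\|\hat\theta\|/2$ with probability at least $1/2$. On that event, $\mathcal E(\hat\theta)\ge3r^2/4$. ∎
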